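# Tight Delay Limits for Asynchronous Proximal Algorithms with Variance Reduction under Inconsistent Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng et al. (2017) proposed Async-ProxSVRG and Async-ProxSVRCD for regularized empirical risk minimization. When each feature occurs in at most a fraction $\Delta$ of the data, their condition for linear speedup of Async-ProxSVRG allows delays of order $\Delta^{-1/2}$. For smooth SGD, the same condition was later improved to $\Delta^{-1}$, even with inconsistent reads. We prove that the proximal step prevents this improvement under inconsistent reads. With $m$ blocks, mini-batch size $B=O(1/\Delta)$, smoothness $L$ and delay $\tau$, the largest safe step size in $(0,B/L]$ has order
$$\min\Big\{\frac BL,\ \frac{m\sqrt B}{L\tau\sqrt\Delta}\Big\}.$$
The divergent example is ridge regression with one cone constraint. No two examples share a feature, and the read pattern is fixed before any sample is drawn. We also study lock-free reads, in which each coordinate returns a value it recently held. For $B=m=1$, the delay limit for linear speedup is then $\Theta(1/(\Delta\log^2(1/\Delta)))$. Both losses disappear if the regularizer is coordinate-separable or blocks are read atomically.

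## 1 Introduction

We consider the regularized empirical risk minimization problem
$$\min_{x\in\mathbb R^d}P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where the losses $f_i$ are smooth and convex, and the convex regularizer $R$ may encode a constraint.

Asynchronous algorithms let workers compute gradients from a copy of the model that is up to $\tau$ updates old. They achieve *linear speedup* when they keep the step size and iteration count of the sequential algorithm, up to constants. Sparse data help, because concurrent updates rarely involve the same feature. Meng et al. (2017) analyzed Async-ProxSVRG with sparse data and consistent reads. They analyzed its block version, Async-ProxSVRCD, with inconsistent reads and without sparsity. We ask how far these results can be improved when sparse data and inconsistent reads are combined.

The smooth case suggests a delay limit of order $1/\Delta$ (Stich, Mohtashami, and Jaggi 2021). Sparse updates are nearly orthogonal, so any $\tau$ of them add up to about $\sqrt\tau$ times the length of one. A proximal step can destroy this property. Projection onto a cone turns every sufficiently large sparse update, whatever its sign and location, into a move along the axis of the cone. Missed updates can then add up to $\tau$ times the length of one.

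We determine the cost of this effect. The table gives the largest delay at which a step size of order $B/L$ is safe, for small $B\Delta$. The read settings are defined in Section 3.

| Read setting | Regularizer | Delay limit |
|---|---|---|
| Increment | General | $\Theta(m/\sqrt{B\Delta})$ |
| Coordinate, $B=m=1$ | General | $\Theta(1/(\Delta\log^2(1/\Delta)))$ |
| Block | General | $\Omega(m/(B\Delta))$ |
| Any of the three | Coordinate-separable | $\Omega(m/(B\Delta))$ |

The first two rows are our main results. The last two show that the losses need both a non-separable regularizer and non-atomic reads.

Section 2 reviews the algorithms and earlier work, and Section 3 defines the read settings. Section 4 states the results with proof sketches, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Proximal Algorithms with Variance Reduction

Let $C_1,\dots,C_m$ partition the coordinates, and let $R(x)=\sum_jR_j(x_{C_j})$. Write $\mathrm{prox}_R(y)=\arg\min_x\{\frac12\|x-y\|^2+R(x)\}$, and let $f_{\mathcal B}$ be the average loss over a mini-batch $\mathcal B$.

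ProxSVRG (Xiao and Zhang 2014) runs in stages. Each stage fixes a snapshot $\tilde x$ and takes proximal steps along $\nabla f_{\mathcal B}(x)-\nabla f_{\mathcal B}(\tilde x)+\nabla F(\tilde x)$. ProxSVRCD (Zhao et al. 2014) applies each step to one random block, so ProxSVRG is the case $m=1$.

### 2.2 Existing Analysis of Asynchronous Parallel Algorithms

Meng et al. (2017) state linear speedup of Async-ProxSVRG for $\tau=O(1/(B\sqrt\Delta))$. For Async-ProxSVRCD they require $\tau\le\sqrt m$, with further restrictions that involve strong convexity. Gu, Huo, and Huang (2016) independently analyzed the block algorithm, also without sparsity.

The condition $\tau=O(\Delta^{-1/2})$ appears for smooth variance-reduced methods in Reddi et al. (2015) and in Leblond, Pedregosa, and Lacoste-Julien (2018). Pedregosa, Leblond, and Lacoste-Julien (2017) obtain it for a proximal SAGA method. Their $\Delta$ measures how often a whole block is touched, and it equals $1$ in our examples. Stich, Mohtashami, and Jaggi (2021) proved the tight limit $1/\Delta$ for smooth SGD, in the read setting that we call increment reads.

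Lower bounds without sparsity are known for fixed delays (Arjevani, Shamir, and Srebro 2020) and for adversarial delays (Alistarh, De Sa, and Konstantinov 2018). The construction closest to ours is that of Cheung, Cole, and Tao (2021) for smooth coordinate descent. Their scheduler observes the random updates and hides those of a chosen sign. We also hide updates of one sign, but the proximal step makes the signs predictable, so our scheduler observes nothing. To our knowledge, no earlier work shows that the proximal step lowers the delay tolerated on sparse data.

Our logarithmic bounds adapt the Rademacher–Menshov inequality and the Hilbert matrix example that proves its sharpness (see Kashin and Saakyan 1989). Our convergence proof uses earlier iterates as comparison points, as in Shamir and Zhang (2013). It also uses the self-contraction of proximal sequences (Daniilidis et al. 2015).

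## 3 Asynchronous Proximal Algorithms and Read Settings

**Algorithm 1** (Async-ProxSVRCD; Async-ProxSVRG when $m=1$). Start from $\tilde x_0\in\operatorname{dom}R$. In stage $s$, set $x_0=\tilde x=\tilde x_{s-1}$. For $k=0,\dots,K-1$:

1. A worker reads a vector $\hat x_k$ and computes $u_k=\nabla f_{\mathcal B_k}(\hat x_k)-\nabla f_{\mathcal B_k}(\tilde x)+\nabla F(\tilde x)$.
2. The master obtains $x_{k+1}$ by replacing block $j_k$ of $x_k$ with that block of $\mathrm{prox}_{\eta R}(x_k-\eta u_k)$.

The stage returns $\tilde x_s=\frac1K\sum_{k=1}^Kx_k$.

Put $x_h=x_0$ for $h<0$, and let $\delta_h=x_{h+1}-x_h$. Each of the following settings includes the one before it.

**Block reads.** Each block of $\hat x_k$ equals that block of one of $x_{k-\tau},\dots,x_k$. This is what block locks provide. For $m=1$ it is the consistent read.

**Coordinate reads.** Each coordinate of $\hat x_k$ equals that coordinate of one of $x_{k-\tau},\dots,x_k$. This describes a worker that reads shared memory without a lock.

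**Increment reads.** For some diagonal $0/1$ matrices $G_{k,h}$,
$$\hat x_k=x_{k-\tau}+\sum_{h=k-\tau}^{k-1}G_{k,h}\delta_h.\tag{1}$$

Equation (1) is the usual formal model of inconsistent reads. Meng et al. (2017, Eqn 9), like Liu and Wright (2015), use the special case $G_{k,h}\in\{0,I\}$. It also describes workers that add broadcast increments to a cached model as they arrive, as in stale synchronous systems (Ho et al. 2013). Theorem 4.1 uses only the special case, while Theorem 4.3 allows all of (1).

## 4 Divergence and Convergence Analysis

Throughout, $\tau\ge2$ is an integer and logarithms have base $2$. In each statement, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. We have not optimized them.

**Assumption 1** (Convexity). Each $f_i$ is convex, and each $R_j$ is proper, closed and convex. The objective $P$ is $\mu$-strongly convex, with minimizer $x^*$.

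**Assumption 2** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (Independent sampling). The mini-batch $\mathcal B_k$ consists of $B$ uniform indices, and $j_k$ is uniform. These draws are independent of each other and of the history, which includes $\hat x_k$. We write $\mathbb E_k$ for expectation given this history.

**Assumption 4** (Sparsity). Each $f_i$ depends only on a set $S_i$ of coordinates, and each coordinate belongs to at most $\Delta n$ of these sets.

### 4.1 Divergence under Increment Reads

Let $n=\lceil1/\Delta\rceil$ and $\nu=n^{-1/2}(1,\dots,1)$. For $y\in\mathbb R^n$ define
$$t(y)=\langle\nu,y\rangle,\qquad r(y)=\|y-t(y)\nu\|,\qquad\mathcal C=\{y:r(y)\le t(y)\}.$$
Let the first block be $\mathbb R^n$. For any response vector $b\in\mathbb R^n$, take on this block
$$f_i(x)=\frac L2(x_i-b_i)^2,\qquad R_1(x)=I_{\mathcal C}(x)+\frac\lambda2\|x\|^2,\qquad\lambda=\frac3\eta,\tag{2}$$
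where $I_{\mathcal C}$ is the convex indicator of $\mathcal C$. Any other blocks carry only the ridge penalty and start at zero.

Let $H=4\lfloor\tau/8\rfloor$. Every stage uses the following schedule.

- For $k<2H$, the even steps with $k\ge H$ read $x_H$. All other steps read $x_0$.
- For $k\ge2H$, odd steps read $x_k$, and even steps read
$$\hat x_k=x_k-\sum_{k-2H\le h<k,\ h\text{ odd}}\delta_h.$$

After the warm-up, the only asynchrony is that increments from odd steps reach the workers of even steps late.

**Theorem 4.1.** *Suppose $B\Delta\le c$, $K\ge C\tau\log\tau$, and*
$$\frac{Cm\sqrt B}{L\tau\sqrt\Delta}\le\eta\le\frac BL.$$
*Then Algorithm 1 on problem (2), with the schedule above, satisfies*
$$\mathbb E\,t(\tilde x_s)\ge2^s\big(t(\tilde x_0)-2\|b\|\big).$$
*Hence $\mathbb EP(\tilde x_s)\to\infty$ whenever $t(\tilde x_0)>2\|b\|$. For $b=0$ and $\tilde x_0=\nu$,*
$$\mathbb EP(\tilde x_s)-P(x^*)\ge4^s\,[P(\tilde x_0)-P(x^*)].$$

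**Proof Sketch of Theorem 4.1.**

*Step 1:* A read error of size $Y$ along $\nu$ causes a sparse update of length about $\varepsilon Y$, where $\varepsilon=\eta L/\sqrt{nB}$. The projection converts a constant fraction of this length into a move along $+\nu$.

*Step 2:* Odd steps undo these moves through the ridge penalty. An even step misses about $\tau/m$ such corrections, so its read error is about $(\varepsilon\tau/m)Y$. The error grows once $\varepsilon\tau/m$ is large.

**Remark.** If $b\in\mathcal C$, deleting the constraint does not change the minimizer. Yet by Theorem 4.3 below, it raises the tolerated delay from order $m/\sqrt{B\Delta}$ to at least order $m/(B\Delta)$.

The growth can also be made to hold with high probability. For $m=1$ and $b=0$, take $N$ copies of the example on disjoint coordinates, with one loss for each $N$-tuple of old losses. This preserves $L$ and $\Delta$, and the copies evolve independently. For fixed $s$, the law of large numbers shows that the gap grows by at least $4^s/2$ with probability tending to one as $N\to\infty$.

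### 4.2 Divergence under Coordinate Reads

An increment read can return values that a coordinate never held. Excluding this removes most of the loss, but not all of it.

**Theorem 4.2.** *Suppose $B=m=1$, $\Delta\le1$, $K\ge C\tau\log\tau$, and*
$$\frac{C}{L\sqrt{\Delta\tau}\,\log\tau}\le\eta\le\frac1L.$$
*There are a problem satisfying Assumptions 1, 2 and 4, a starting point, and a deterministic schedule of coordinate reads such that*
$$P(\tilde x_s)-P(x^*)\ge\frac\mu2\,4^s$$
*for all $s$ and for every sequence of samples.*

**Proof Sketch of Theorem 4.2.**

*Step 1:* We use about $\tau/2$ cones. Hadamard read patterns excite them in a fixed order, whichever examples are drawn. The iterate therefore moves along prescribed orthogonal axes, one after another.

*Step 2:* We build these axes from the columns of the matrix $(1/(j-g))_{j\ne g}$. Reading row $j$ at time $j$ retains only the triangle $g<j$. The error then has order $\sqrt\tau\log\tau$ times one move, which is enough to drive larger moves in the next round.

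### 4.3 Matching Convergence Rates

Let $\eta_0=\min\{B/L,\ m/(L\Delta\tau)\}$.

**Theorem 4.3.** *Suppose Assumptions 1–4 hold, $B\Delta\le1$, and $K\ge10m(1+\frac1{\eta\mu})+\tau$. Suppose also that one of the following holds.*

*(a) The reads are increment reads, and $\eta\le c\min\big\{\frac BL,\frac{m\sqrt B}{L\tau\sqrt\Delta}\big\}$.*

*(b) The reads are coordinate reads, $m=1$, and $\eta\le c\min\big\{\eta_0,\frac{\sqrt B}{L\sqrt{\Delta\tau}\log\tau}\big\}$.*

*(c) The reads are increment reads, $R$ is coordinate-separable, and $\eta\le c\eta_0$.*

*(d) The reads are block reads, and $\eta\le c\eta_0$.*

*Then*
$$\mathbb EP(\tilde x_s)-P(x^*)\le4^{-s}\,[P(\tilde x_0)-P(x^*)].$$

**Proof Sketch of Theorem 4.3.**

*Step 1:* We prove a one-step inequality for an arbitrary comparison point. Applied to earlier iterates, it bounds the displacement over each time scale.

*Step 2:* We bound the read error by displacements. Case (a) uses scale $1$, case (b) uses all dyadic scales, and cases (c) and (d) use scale $\tau$.

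*Step 3:* Applying the one-step inequality to $x^*$ gives the contraction.

**Remark.** Case (a) matches Theorem 4.1 up to constants. Case (b) matches Theorem 4.2 for $B=1$ and $\tau\le1/\Delta$. Setting $\eta=cB/L$ gives the table in Section 1.

For $B\Delta\le1$, case (a) improves the delay $\sqrt m$ of Meng et al. to $m/\sqrt{B\Delta}$, with no dependence on $\mu$. Our theorem assumes bounded delays, whereas they assume only bounded expected delays. Case (d) shows that their locked implementation tolerates still larger delays. By Theorem 4.1, no analysis that uses only their formula for inconsistent reads can establish this.

The two bounds also determine the best iteration count that tuning can achieve.

**Corollary 4.4.** *Fix $L,\mu,\Delta,m,B,\tau$ with $B\Delta\le c$ and $L/\mu\ge\sqrt{B/\Delta}\,\log\tau$. Consider the worst-case number of inner iterations needed, under increment reads, to multiply the expected gap by at most $\epsilon\le1/2$. Its infimum over $\eta\le B/L$ and $K\ge C\tau\log\tau$ is*
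$$\Theta\Big(\frac L\mu\Big(\frac mB+\tau\sqrt{\frac\Delta B}\Big)\log\frac1\epsilon\Big).$$

## 5 Conclusion

We have determined how much delay Async-ProxSVRG and Async-ProxSVRCD tolerate on sparse data in the usual model of inconsistent reads. The square-root dependence on sparsity is necessary there, and its cause is a non-separable proximal step. Reading stored values reduces the loss to a squared logarithm, and reading blocks atomically removes it.

Our lower bounds concern these algorithms, with stages of length $\Omega(\tau\log\tau)$, and they use cone constraints. The exact limits for particular penalties, such as the group lasso and the nuclear norm, remain open.

## References

Alistarh, D.; De Sa, C.; and Konstantinov, N. 2018. The convergence of stochastic gradient descent in asynchronous shared memory. *PODC*.

Arjevani, Y.; Shamir, O.; and Srebro, N. 2020. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*.

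Cheung, Y. K.; Cole, R.; and Tao, Y. 2021. Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. *SIAM J. Optim.* arXiv:1811.05087.

Daniilidis, A.; David, G.; Durand-Cartagena, E.; and Lemenant, A. 2015. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*

Davis, B. 1970. On the integrability of the martingale square function. *Israel J. Math.*

Gu, B.; Huo, Z.; and Huang, H. 2016. Asynchronous stochastic block coordinate descent with variance reduction. arXiv:1610.09447.

Hardy, G. H.; Littlewood, J. E.; and Pólya, G. 1952. *Inequalities*. Cambridge University Press.

Ho, Q., et al. 2013. More effective distributed ML via a stale synchronous parallel parameter server. *NIPS*.

Kashin, B. S., and Saakyan, A. A. 1989. *Orthogonal Series*. AMS.

Leblond, R.; Pedregosa, F.; and Lacoste-Julien, S. 2018. Improved asynchronous parallel optimization analysis for stochastic incremental methods. *JMLR*.

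Liu, J., and Wright, S. J. 2015. Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM J. Optim.*

Meng, Q.; Chen, W.; Yu, J.; Wang, T.; Ma, Z.-M.; and Liu, T.-Y. 2017. Asynchronous stochastic proximal optimization algorithms with variance reduction. *AAAI*. arXiv:1609.08435.

Pedregosa, F.; Leblond, R.; and Lacoste-Julien, S. 2017. Breaking the nonsmooth barrier: A scalable parallel method for composite optimization. *NIPS*.

Reddi, S. J.; Hefny, A.; Sra, S.; Póczos, B.; and Smola, A. 2015. On variance reduction in stochastic gradient descent and its asynchronous variants. *NIPS*.

Shamir, O., and Zhang, T. 2013. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

Stich, S. U.; Mohtashami, A.; and Jaggi, M. 2021. Critical parameters for scalable distributed learning with large batches and asynchronous updates. *AISTATS*. arXiv:2103.02351.

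Xiao, L., and Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*

Zhao, T.; Yu, M.; Wang, Y.; Arora, R.; and Liu, H. 2014. Accelerated mini-batch randomized block coordinate descent method. *NIPS*.

## 6 Appendices

### 6.1 Proof of Theorem 4.1

Only the first block moves, so we identify each iterate with that block. Put
$$\beta=\sqrt{B/n},\qquad\varepsilon=\frac{\eta L}{\sqrt{nB}},\qquad\Gamma=\frac{\varepsilon H}m.$$
For suitable $c$ and $C$, the hypotheses give $\varepsilon\le\beta\le2^{-12}$ and $\Gamma\ge2^{21}$. In particular, $H\ge4m$.

Condition on the start of a stage with $t(\tilde x)>\|b\|$. By rescaling $x$ and $b$ together, we may assume $t(\tilde x)=1$. Define
$$T_k=\mathbb E\,t(x_k)\ge0,\qquad Y_k=|1-\mathbb E\,t(\hat x_k)|.$$

**Step 1: one update.** Let $\Pi$ be the projection onto $\mathcal C$, and let $e_i$ be the coordinate vectors. With probability $1/m$, step $k$ replaces $x_k$ by $x^+=\frac14\Pi(x_k+\kappa-\gamma)$, where
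$$\kappa=\frac{\eta L}B\sum_{i\in\mathcal B_k}(\tilde x-\hat x_k)_ie_i,\qquad\gamma=\varepsilon\beta(\tilde x-b).$$
Since $\|x\|\le\sqrt2\,t(x)$ on $\mathcal C$, we have $\|\gamma\|\le3\varepsilon\beta\le\varepsilon/16$.

The projection formula for a second-order cone gives
$$t(\Pi y)=\max\{0,\ t(y),\ \tfrac12(t(y)+r(y))\}.$$
Hence, for $x\in\mathcal C$ and any $z$,
$$\tfrac12\big(t(z)+r(z)\big)\le t(\Pi(x+z))\le t(x)+\|z\|.\tag{3}$$
The first inequality uses $r(x+z)\ge r(z)-t(x)$. The second uses nonexpansiveness.

The vector $\kappa$ has at most $B$ nonzero entries, so $|t(\kappa)|\le\beta\|\kappa\|$. This gives
$$t(\kappa)+r(\kappa)\ge(1-2\beta)\|\kappa\|\ge\tfrac34\|\kappa\|,\qquad\mathbb E\|\kappa\|\ge\beta^{-1}|\mathbb E\,t(\kappa)|=\varepsilon Y_k.$$
By (3), $\mathbb E\,t(x^+)\ge\frac14(\frac38\varepsilon Y_k-\frac\varepsilon{16})$, which is at least $\varepsilon Y_k/16$ when $Y_k\ge1/2$. Since $t(x^+)\ge0$ always,
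$$T_{k+1}\ge\Big(1-\frac1m\Big)T_k+\frac{\varepsilon Y_k}{16m}\,\mathbf 1\{Y_k\ge1/2\}.$$
Suppose $h$ is odd, and $Y_k\ge y\ge1/2$ at the last $m$ even steps before $h$. Iterating gives
$$T_h\ge\frac{\varepsilon y}{16m}\sum_{l=0}^{m-1}\Big(1-\frac1m\Big)^{2l}\ge\frac{\varepsilon y}{64}.\tag{4}$$

If $\hat x_k=x_0$, then $\kappa=0$. If $\hat x_k=x_k$, then $\mathbb E_k\|\kappa\|^2\le\varepsilon^2(1+\beta^2)\|\tilde x-x_k\|^2$, so $\mathbb E\|\kappa\|\le2\varepsilon(1+T_k)$. The upper bound in (3) now yields
$$T_k-T_{k+1}\ge\begin{cases}(T_k/2-\varepsilon\beta)/m&\text{if }\hat x_k=x_0,\\(T_k/2-\varepsilon)/m&\text{if }\hat x_k=x_k.\end{cases}\tag{5}$$

**Step 2: growth within a stage.** Call $[qH,(q+1)H)$ round $q$, and put $y_q=512^{q-1}/2$. We show by induction on $k$ that $Y_k\ge y_q$ for every even $k$ in round $q\ge1$.

By (5), $T_H\le e^{-H/(2m)}+2\varepsilon\beta\le1/2$. This proves the claim for $q=1$. For even $k$ in round $q\ge2$,
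$$\mathbb E\,t(\hat x_k)=T_k+\sum_{k-2H\le h<k,\ h\text{ odd}}(T_h-T_{h+1}).$$
We bound the sum using (4), (5) and the induction hypothesis.

- The terms $-\varepsilon\beta/m$ from odd $h<2H$ total at least $-\Gamma\beta$.
- The odd $h\in[2H,2H+2m)$ contribute at least $-\varepsilon\ge-1$.
- Every later odd $h$ has $T_h\ge\varepsilon y_2/64=4\varepsilon$, so its contribution is nonnegative.
- The window contains the $H/4$ odd steps in the second half of round $q-1$. Each has $T_h\ge\varepsilon y_{q-1}/64$. Each therefore contributes at least $\varepsilon y_{q-1}/(256m)$, apart from terms counted in the first item.

Consequently,
$$Y_k\ge\frac{\Gamma y_{q-1}}{1024}-\Gamma\beta-2\ge\Big(\frac\Gamma{2048}-4\Big)y_{q-1}\ge y_q.$$

**Step 3: growth across stages.** The last complete round is $Q=\lfloor K/H\rfloor-1$. Applying (4) to its second half gives
$$\frac1K\sum_{k=1}^KT_k\ge\frac{H\varepsilon y_Q}{256K}\ge\frac{y_Q}K\ge2$$
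for all $K\ge C\tau\log\tau$.

Thus the expected value of $t$ at the snapshot at least doubles whenever $t(\tilde x)>\|b\|$. Otherwise it remains nonnegative. In both cases,
$$\mathbb E[t(\tilde x_s)\mid\tilde x_{s-1}]-2\|b\|\ge2\big(t(\tilde x_{s-1})-2\|b\|\big).$$
Iterating proves the first claim. Strong convexity and Jensen's inequality give the divergence of $\mathbb EP(\tilde x_s)$. For $b=0$, we have $P(x)=\frac12(\lambda+L/n)\|x\|^2$ on $\mathcal C$, which gives the last claim. ∎

### 6.2 Proof of Theorem 4.2

Put $n=\lceil1/\Delta\rceil$, $H=\lfloor\tau/2\rfloor$ and $\theta=\eta L\le1$. By taking $C$ large, we can make both $H$ and $\theta\sqrt{H/n}\log H$ exceed any given absolute constant. In particular, $\theta/\sqrt{nH}\ge H^{-2}$.

**Step 1: the problem.** Define a matrix $M'$ with indices $0,\dots,H-1$. Set $M'_{00}=1$ and
$$M'_{jg}=\frac1{\pi(j-g)}\qquad\text{for }j,g\ge1,\ j\ne g,$$
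and set all other entries to zero. Hilbert's inequality states that the matrix $(1/(j-g))_{j\ne g}$ with zero diagonal has norm at most $\pi$ (Hardy, Littlewood, and Pólya 1952). Hence $\|M'\|\le1$. Stacking $M'$ above $(I-M'^\top M')^{1/2}$ gives a $2H\times H$ matrix $M$ with orthonormal columns.

Let $\chi_*,\chi_0,\dots,\chi_{H-1}\in\mathbb R^N$ be distinct normalized rows of a Hadamard matrix, with $\chi_*$ constant and positive. Let $\rho\in\mathbb R^{2H}$ equal $H^{-1/2}$ in its first $H$ entries and zero elsewhere. The $2H$ vectors
$$\psi_g=M_{\cdot g}\otimes\chi_*,\qquad p_g=\rho\otimes\chi_g\qquad(0\le g<H)$$
are orthonormal.

Example $i$ has its own variables $v_i\in\mathbb R^{2H}\otimes\mathbb R^N$ and $w_{i0},\dots,w_{i,H-1}\in\mathbb R$. Its loss is
$$f_i=\frac L4\sum_g\big(\langle p_g,v_i\rangle-w_{ig}\big)_+^2.$$
This function is convex and $L$-smooth, and each coordinate belongs to exactly one example.

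The domain of $R$ consists of the points for which some $t\in\mathbb R^H$ satisfies
$$v_1=\dots=v_n=n^{-1/2}\sum_gt_g\psi_g,\qquad\|w_{\cdot g}\|\le t_g\quad\text{for all }g.$$
On this domain, let $R=\sum_g\frac{\lambda_g}2(t_g^2+\|w_{\cdot g}\|^2)$. Choose $\lambda_g$ so that $a_g=1/(1+\eta\lambda_g)$ satisfies $a_0^H=1/2$ and $a_g^H=1/4$ for $g\ge1$. Then $x^*=0$, and we may take $\mu=\lambda_0$. Start with $t_0=1$, all other $t_g=0$, and $w=0$.

The map $t\mapsto(v_1,\dots,v_n)$ is an isometry. The proximal step therefore projects $v$ onto its range, projects each pair $(t_g,w_{\cdot g})$ onto the second-order cone, and multiplies that pair by $a_g$. The first projection removes the gradient in $v$.

At feasible points with $w\ge0$, every $\nabla f_i$ vanishes. When the snapshot is such a point, gradient steps can only increase $w$, and the proximal step preserves $w\ge0$. By induction, $w\ge0$ throughout and $u_k=\nabla f_{\mathcal B_k}(\hat x_k)$.

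**Step 2: the reads.** Step $k=qH+h$, with $0\le h<H$, is phase $h$ of round $q$. Write $t(k)$ for the value of $t$ at $x_k$. The variables $w$ are always read without delay.

Put $q_0=\lceil\log(192H^2)\rceil$. Before round $q_0$, everything is read without delay, so all gradients vanish. In each round $q\ge q_0$ we fix times $\sigma_j$ and $\sigma'$ as follows.

- If $q=q_0$, let $\sigma'=qH$, $\sigma_0=(q-1)H$, and $\sigma_j=\sigma'$ for $j\ge1$.
- If $q>q_0$, let $\sigma'=(q-1)H$, $\sigma_j=\sigma'+j$ for $j<H$, and $\sigma_j=\sigma'$ for $j\ge H$.

In phase $h$, entry $(j,l)$ of each $v_i$ is read at time $\sigma_j$ if $\chi_h(l)>0$, and at time $\sigma'$ otherwise. All delays are less than $2H\le\tau$.

Each row of $\hat v_i$ is a linear combination of $\chi_*$ and $\chi_h$. Hence $\langle p_g,\hat v_i\rangle=0$ for $g\ne h$, while
$$\langle p_h,\hat v_i\rangle=z_q:=\frac1{2\sqrt{nH}}\sum_{j,g<H}M'_{jg}\big(t_g(\sigma_j)-t_g(\sigma')\big).\tag{6}$$
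This value depends on neither $i$ nor $h$.

Put $A_q=\theta z_q/4$, and suppose $A_q\ge0$. The gradient step adds $\frac\theta2(z_q-w_{ih})_+$ to $w_{ih}$ for the sampled $i$. Afterwards, $2A_q\le\|w_{\cdot h}\|\le t_h+2A_q$. The projection formula gives
$$a_h\max\{t_h(k),A_q\}\le t_h(k+1)\le a_h\big(t_h(k)+A_q\big).\tag{7}$$
For $g\ne h$, we have $t_g(k+1)=a_gt_g(k)$.

**Step 3: growth within a stage.** Suppose the snapshot satisfies $\tilde t_g\le3\tilde t_0$ for all $g$, as the starting point does. We claim that, for $q\ge q_0$,
$$t_g(qH)\le A_q/8\quad\text{for all }g\ge1,\qquad A_{q+1}\ge16A_q.\tag{8}$$
By (6),
$$A_{q_0}=\frac{\theta\,2^{-q_0}\tilde t_0}{8\sqrt{nH}}\ge\frac{2^{-q_0}\tilde t_0}{8H^2}.$$
Thus $t_g(q_0H)\le3\cdot4^{-q_0}\tilde t_0\le A_{q_0}/8$ for $g\ge1$.

Assume the first inequality in (8) for $q$, and consider (6) for round $q+1$. The term $j=0$ vanishes. For $g>j\ge1$, the variable $t_g$ has only decayed between $\sigma'$ and $\sigma_j$. Since $M'_{jg}<0$, that term is nonnegative. For $1\le g<j$, inequality (7) gives $t_g(\sigma_j)-t_g(\sigma')\ge A_q/4-A_q/8$. Therefore
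$$A_{q+1}\ge\frac{\theta A_q}{64\pi\sqrt{nH}}\sum_{1\le g<j<H}\frac1{j-g}\ge16A_q,$$
because the sum has order $H\log H$. Also, $t_g((q+1)H)\le9A_q/8\le A_{q+1}/8$ for $g\ge1$. This proves (8).

**Step 4: growth across stages.** For $q\ge q_0$ and $qH<k\le(q+1)H$, we have $t_0(k)\ge A_q/2$ and $t_g(k)\le9A_q/8$ for $g\ge1$. Hence $t_g(k)\le3t_0(k)$. This also holds for $k\le q_0H$, since $t_0$ decays most slowly. The next snapshot therefore satisfies the hypothesis of Step 3.

With $Q=\lfloor K/H\rfloor-1$, the value of $t_0$ at the next snapshot is at least
$$\frac{A_Q}{2K}\ge\frac{16^{Q-q_0}\,2^{-q_0}}{16H^2K}\,\tilde t_0\ge2\tilde t_0$$
for all $K\ge C\tau\log\tau$. After $s$ stages, $\tilde t_0\ge2^s$, so $P(\tilde x_s)\ge\lambda_04^s/2$. No step of the argument depends on which samples are drawn. ∎

### 6.3 Proof of Theorem 4.3

Condition on the start of a stage. Put $\ell=L\Delta$, $\omega=\tau/m$ and $\alpha=\eta L/B$. Since $B\Delta\le1$, all four cases give
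$$\eta\ell\le\alpha\le c,\qquad\eta\ell\omega\le c.$$
Below, the constants in $O(\cdot)$ are absolute and do not depend on $c$. Define
$$\xi_k=\hat x_k-x_k,\qquad g_k=\mathbb EP(x_k)-P(x^*),$$
$$\mathcal E=\sum_{k=0}^{K-1}\mathbb E\|\xi_k\|^2,\qquad Z=\ell\mathcal E+\sum_{k=0}^{K-1}g_k+Kg_0.$$
These quantities are finite, because a stage has finitely many possible trajectories.

**Step 1: variance.** For uniform $i$, sparsity gives
$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\ell\|x-y\|^2.$$
If vectors $X_i$ are supported on $S_i$, then Cauchy–Schwarz in each coordinate gives
$$\|\mathbb E_iX_i\|^2\le\Delta\,\mathbb E_i\|X_i\|^2.\tag{9}$$
In particular, $\nabla F$ is $\ell$-Lipschitz. We also use the bound of Xiao and Zhang (2014), valid for convex $L$-smooth losses:
$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\,[P(x)-P(x^*)].$$
Together these imply
$$V_k:=\mathbb E\,\mathbb E_i\|\nabla f_i(\hat x_k)-\nabla f_i(\tilde x)\|^2\le3L\ell\,\mathbb E\|\xi_k\|^2+6L(g_k+g_0).$$
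Moreover, $U_k:=\mathbb E\|u_k-\nabla F(x_k)\|^2\le V_k/B+\ell^2\mathbb E\|\xi_k\|^2$. Since $\ell\le L/B$,
$$\sum_kV_k\le6LZ,\qquad\eta\sum_kU_k\le6\alpha Z.\tag{10}$$

**Step 2: one update.** Let $y\in\operatorname{dom}R$ be determined by the history at step $k$. Put $\bar x=\mathrm{prox}_{\eta R}(x_k-\eta u_k)$ and $\bar\delta=\bar x-x_k$. Proximal optimality gives
$$\|\bar x-y\|^2-\|x_k-y\|^2\le-\|\bar\delta\|^2+2\eta\big(R(y)-R(\bar x)+\langle u_k,y-\bar x\rangle\big).\tag{11}$$
The left side equals $m\,\mathbb E_{j_k}[\|x_{k+1}-y\|^2-\|x_k-y\|^2]$. Smoothness and block separability give
$$m\,\mathbb E_{j_k}[P(x_{k+1})-P(x_k)]\le\langle\nabla F(x_k),\bar\delta\rangle+\tfrac\ell2\|\bar\delta\|^2+R(\bar x)-R(x_k).$$
Add (11) divided by $2\eta$. The terms in $\bar\delta$ total at most $\eta\|u_k-\nabla F(x_k)\|^2$, since $\eta\ell\le1/2$. What remains is $R(y)-R(x_k)+\langle u_k,y-x_k\rangle$.

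Convexity at $\hat x_k$ and at $x_k$, each combined with smoothness, gives
$$\mathbb E_k\langle u_k,y-x_k\rangle\le F(y)-F(x_k)+\phi_k(y),$$
where $\phi_k(y)=\ell\min\{\frac12\|\xi_k\|^2,\ \|\xi_k\|\|x_k-y\|\}$. We obtain
$$m(g_{k+1}-g_k)+\frac m{2\eta}\mathbb E\big[\|x_{k+1}-y\|^2-\|x_k-y\|^2\big]\le\mathbb E\big[P(y)-P(x_k)+\phi_k(y)\big]+\eta U_k.\tag{12}$$

**Step 3: displacement.** Let $D(l)=\sum_{k=1}^K\mathbb E\|x_k-x_{k-l}\|^2$. We claim that, for $1\le l\le\tau$,
$$D(l)\le\frac{4\eta l}m\,W_l,\qquad W_l=(m+l)g_0+6\alpha Z+\frac{\eta\ell l}mZ.\tag{13}$$
For each $k$, put $a=\max\{k-l,0\}$. Sum (12) over the steps $h=a,\dots,k-1$ with $y=x_a$, and apply Young's inequality to the second term in $\phi_h$. This gives
$$\frac m{2\eta}\mathbb E\|x_k-x_a\|^2\le m(g_a-g_k)+\sum_{h=a}^{k-1}\Big(g_a-g_h+\eta U_h+\frac{\eta l\ell^2}m\mathbb E\|\xi_h\|^2+\frac m{4\eta l}\mathbb E\|x_h-x_a\|^2\Big).$$
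Now sum over $k=1,\dots,K$. For $j\ge1$, the quantity $g_j$ occurs positively only when $k=j+l\le K$, with coefficient $m+l$. In that case its negative coefficients also total $m+l$. The coefficient of $g_0$ is at most $l(m+l)$. By (10),
$$\frac m{2\eta}D(l)\le lW_l+\frac m{4\eta l}\sum_{l'=0}^{l-1}D(l').$$
Since $D(0)=0$ and $lW_l$ is nondecreasing, (13) follows by induction. As $K\ge m+\tau$, it gives $\ell D(\tau)=O(c)Z$.

**Step 4: read error.** We show that $\ell\mathcal E=O(c)Z$ in each case. For adapted random vectors $X_h$ in a window of at most $\tau$ steps, subtracting conditional means gives
$$\mathbb E\Big\|\sum_hX_h\Big\|^2\le2\sum_h\big(\mathbb E\|X_h\|^2+\tau\,\mathbb E\|\mathbb E_hX_h\|^2\big).\tag{14}$$

*Case (a).* Fix a block $j$, and let $X_h=\|\delta_{h,C_j}\|$. Then $\|\xi_{k,C_j}\|\le\sum_{h=k-\tau}^{k-1}X_h$. Since $X_h=0$ unless $j_h=j$, we have $(\mathbb E_hX_h)^2\le\mathbb E_hX_h^2/m$. Summing (14) over $j$ and $k$ gives $\mathcal E\le2(1+\omega)\tau D(1)$. By (13),
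$$\ell\mathcal E\le16\eta\ell(1+\omega)\tau g_0+56(\omega+\omega^2)\eta\ell\alpha Z=O(c)Z.$$
Here we used $\tau g_0\le Z$ and $\omega^2\eta\ell\alpha=\omega^2\eta^2L^2\Delta/B\le c^2$.

*Case (b).* Each interval $[0,l]$ with $l\le\tau$ splits into dyadic intervals of distinct lengths. At most $\tau2^{-a}$ dyadic intervals of length $2^a$ lie in $[0,\tau]$. Apply this splitting to the delay of each coordinate, and use Minkowski's inequality:
$$\sqrt{\mathcal E}\le\sum_{a=0}^{\lfloor\log\tau\rfloor}\sqrt{\tau2^{-a}D(2^a)}.$$
By (13), $\tau2^{-a}D(2^a)\le4\eta\tau\,[6\alpha Z+2^a(2g_0+\eta\ell Z)]$. The square roots of the terms containing $2^a$ form a geometric sum. Hence
$$\ell\mathcal E=O(\eta\ell\tau)\,\big[\alpha Z\log^2\tau+\tau g_0+\eta\ell\tau Z\big]=O(c)Z,$$
because $\eta\ell\tau\alpha\log^2\tau\le c^2$.

*Preparation for (c) and (d).* Let $\kappa_h$ equal $-\eta[\nabla f_{\mathcal B_h}(\hat x_h)-\nabla f_{\mathcal B_h}(\tilde x)]$ on block $j_h$ and zero elsewhere. Put $\kappa_h=0$ for $h<0$, and let $|\kappa_h|$ be the entrywise absolute value. By (9),
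$$\mathbb E\|\kappa_h\|^2\le\frac{2\eta^2V_h}{mB},\qquad\mathbb E\big\|\mathbb E_h|\kappa_h|\big\|^2\le\frac{\eta^2\Delta V_h}{m^2}.$$
Define
$$\mathcal N=\tau\sum_h\Big(\mathbb E\|\kappa_h\|^2+\tau\,\mathbb E\big\|\mathbb E_h|\kappa_h|\big\|^2\Big).$$
By (10), $\ell\mathcal N\le18c^2Z$. In both cases it therefore suffices to prove
$$\mathcal E\le2D(\tau)+O(\mathcal N).\tag{15}$$

*Case (c).* Restrict all vectors to one coordinate. When its block is chosen, the update has the form $x_{h+1}=p(x_h+\kappa_h)$. The map $p$ is nondecreasing and nonexpansive, and it is fixed during the stage.

There is a $1$-Lipschitz function $\Psi$ with $|p(z)-z|=\Psi(z)-\Psi(p(z))$. If $p$ has a fixed point $z^\circ$, take $\Psi(z)=|z-z^\circ|$. Otherwise $p(z)-z$ has constant sign, and one of $\Psi(z)=\pm z$ works. It follows that every step satisfies
$$|\delta_h|\le\Psi(x_h)-\Psi(x_{h+1})+2|\kappa_h|.$$
Summing gives
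$$|\xi_k|\le|x_k-x_{k-\tau}|+2\sum_{h=k-\tau}^{k-1}|\kappa_h|.$$
Square this, sum over coordinates and $k$, and apply (14) to obtain (15).

*Case (d).* Fix $k$ and a block $j$, and restrict all vectors to $C_j$. Put $a=\max\{k-\tau,0\}$ and $\Phi=R_j+\langle\nabla_{C_j}F(\tilde x),\cdot\rangle$. When $j_h=j$, the update is $x_{h+1}=\mathrm{prox}_{\eta\Phi}(x_h+\kappa_h)$. Let $y_a=x_a$, and let $y_h$ follow the same updates with $\kappa_h$ deleted.

The values $\Phi(y_h)$ are nonincreasing. Inequality (11), applied to $\Phi$ with zero gradient and comparison point $y_k$, shows that $\|y_h-y_k\|$ is nonincreasing for $a\le h\le k$. With $z_h=x_h-y_h$ and $z^*=\max_{a\le h\le k}\|z_h\|$, we get
$$\|\xi_k\|\le\max_{a\le h\le k}\|x_h-x_k\|\le\|x_a-x_k\|+3z^*.$$
Nonexpansiveness gives $\|z_{h+1}\|\le\|z_h+\kappa_h\|$. Squaring and summing,
$$(z^*)^2\le2\max_{l\le k}\Big|\sum_{h=a}^{l-1}\langle z_h,\kappa_h-\mathbb E_h\kappa_h\rangle\Big|+2z^*\sum_{h=a}^{k-1}\|\mathbb E_h\kappa_h\|+\sum_{h=a}^{k-1}\|\kappa_h\|^2.$$
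For real martingale differences $X_h$, Davis (1970) proved $\mathbb E\max_l|\sum_{h<l}X_h|=O(\mathbb E(\sum_hX_h^2)^{1/2})$. By Cauchy–Schwarz, the first term therefore has expectation
$$O\Big(\big(\mathbb E(z^*)^2\big)^{1/2}\Big(\sum_h\mathbb E\|\kappa_h\|^2\Big)^{1/2}\Big).$$
Young's inequality then gives
$$\mathbb E(z^*)^2=O\Big(\sum_{h=a}^{k-1}\big(\mathbb E\|\kappa_h\|^2+\tau\,\mathbb E\|\mathbb E_h\kappa_h\|^2\big)\Big).$$
Summing over $j$ and $k$ proves (15).

**Step 5: contraction.** Choose $c$ so small that $\ell\mathcal E+6\alpha Z\le Z/10$. Sum (12) with $y=x^*$, using $\phi_k\le\ell\|\xi_k\|^2/2$ and $\|x_0-x^*\|^2\le2g_0/\mu$. This gives
$$\sum_{k=0}^Kg_k\le m\Big(1+\frac1{\eta\mu}\Big)g_0+\frac Z{10}\le\frac{Kg_0+Z}{10}.$$
The definition of $Z$ now gives $Z\le Z/5+\frac{11}{10}Kg_0$, so $Z\le\frac{11}8Kg_0$. Hence $\frac1K\sum_{k=1}^Kg_k\le g_0/4$. Convexity of $P$ and induction over stages finish the proof. ∎

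### 6.4 Proof of Corollary 4.4

Put $\eta_*=\min\{B/L,\ m\sqrt B/(L\tau\sqrt\Delta)\}$. The claimed complexity is $\Theta(\frac m{\eta_*\mu}\log\frac1\epsilon)$. The hypotheses imply $\mu\le L/B$ and $m/(\eta_*\mu)\ge\max\{m,\tau\log\tau\}$.

For the upper bound, apply Theorem 4.3(a) with $\eta=c\eta_*$ and with $K$ a sufficiently large constant multiple of $m/(\eta_*\mu)$.

For the lower bound, suppose first that $\eta$ satisfies the condition of Theorem 4.1. Problem (2) is $\mu$-strongly convex, since $\lambda\ge3L/B$. With $b=0$ and $\tilde x_0=\nu$, its expected gap never falls below the initial gap.

Otherwise $\eta=O(\eta_*)$. Take $f_i=0$, $R=\frac\mu2\|x\|^2$, and a positive starting point. Each step multiplies the expectation of every coordinate by
$$1-\frac1m+\frac1{m(1+\eta\mu)}\ge e^{-\eta\mu/m}.$$
The stage average is coordinatewise at least the last iterate. By Jensen's inequality, the expected gap after $s$ stages is at least $e^{-2\eta\mu sK/m}$ times the initial gap. Reaching the factor $\epsilon$ therefore requires $sK=\Omega(\frac m{\eta_*\mu}\log\frac1\epsilon)$. ∎
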